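# THE PRICE OF UNIT WEIGHTS: POSTERIOR RANKS AND OPTIMAL KL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose fractional evidence weights with total budget $k$ reproduce a posterior exactly. We ask how much Kullback–Leibler (KL) divergence must be lost when exactly $k$ atoms are kept with unit weight. We determine the worst case for every finite posterior, every weight vector at $\ell^1$ distance at least one from integrality, and every bound $\sigma$ on an atom's logit range. The upper and lower bounds agree after rescaling $\sigma$ by an absolute constant. For weak atoms, the price is of order $\sigma^2$ times a truncated *guesswork*, the expected number of wrong guesses when hypotheses are tried in order of probability. In general it is governed by an exponential moment of the rank, with a transition at posterior tails $e^{-\sqrt j}$. A polynomial-time randomized selector attains the bound using only the ranking of hypotheses. On a geometric posterior over $m$ hypotheses it loses $O(1)$, while every subset of near-minimal residual range can lose $\Omega(\sqrt m)$. We also find, up to constants, the atom strength at which winner preservation can fail. It does not involve the runner-up margin.

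## 1 INTRODUCTION

A literal summary cannot display half of a statement. Its error therefore has two sources: the budget may be too small for the evidence, and the evidence comes in indivisible pieces. Three questions concern the second source. How much does indivisibility cost, which feature of the posterior sets the cost, and can an efficient selector avoid paying more?

Anonymous (2026) studies unit-weight posterior coresets through the range of the omitted logits. That work derives exact KL envelopes at a fixed posterior. It shows that range minimization is within a sharp factor $(1-\beta)/\beta$ of the best subset, where $\beta$ is the smallest posterior mass. It does not determine how good the best subset is. Its example of unavoidable loss uses identical atoms and defeats fractional selection equally, so it does not measure indivisibility.

Our first contribution determines that cost for each fixed posterior (Theorem 1). Standard discrepancy bounds, followed by the sharp conversion from range to KL, give $O(\min\{\sigma^2m,\sigma\sqrt m\})$ on $m$ hypotheses. This is the right order for a uniform posterior and a large budget, but it can be too large by an unbounded factor. The correct bound charges each hypothesis according to its rank. The runner-up is charged at most linearly, while later hypotheses enter through an exponential moment.

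The second contribution concerns selection and decisions. Rounding by rank gives an additive KL certificate on every instance, without solving an integer program (Corollary 4). Range minimization can miss the optimal rate even after arbitrary certificate-preserving refinement (Proposition 6). The same rounding preserves the winner under a margin condition that is necessary up to a constant (Theorem 7).

## 2 THE PRICE AT A FIXED POSTERIOR

There are $m\ge2$ hypotheses $j=0,\dots,m-1$, base logits $b\in\mathbb R^m$, and atoms $\ell_1,\dots,\ell_n\in\mathbb R^m$. An instance has *strength* $\sigma$ if $\operatorname{osc}(\ell_i)=\max_j\ell_{ij}-\min_j\ell_{ij}\le\sigma$ for all $i$. For an integer $k$, put

$$W_k=\Big\{w\in[0,1]^n:\sum_iw_i=k\Big\},\qquad z_w=b+\sum_iw_i\ell_i,\qquad Q_w=\operatorname{softmax}(z_w).$$

We identify a subset $S$ with its indicator. The full logits are $z=b+\sum_i\ell_i$, and the full posterior is $P=\operatorname{softmax}(z)$. Hypotheses are indexed by rank, so $P_0\ge P_1\ge\dots>0$. With residual $r=z-z_S$ and natural logarithms,

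$$D_{\rm KL}(P\|Q_S)=\mathcal J(P,r):=\mathbb E_Pr+\log\mathbb E_Pe^{-r}.\tag{1}$$

Call $w\in W_k$ *exact* if $Q_w=P$. The *price of unit weights* is

$$\Pi(P,w,\sigma)=\sup\ \min_{|S|=k}D_{\rm KL}(P\|Q_S).\tag{2}$$

The supremum runs over instances of strength $\sigma$ with full posterior $P$ in which $w$ is exact.

### 2.1 Matching bounds for every posterior

The weights enter through their distance from integrality,

$$\nu(w)=\sum_i\min\{w_i,1-w_i\},\qquad \kappa=\max\{1,\lceil\nu(w)\rceil\}.$$

Uniform weights with $0<k<n$ have $\kappa=\min\{k,n-k\}$. For ranks $j\ge1$, define

$$s_j=\min\{j,\kappa\},\qquad d_j=\min\Big\{s_j,\sqrt{s_j\log(ej/s_j)}\Big\},\qquad g_j(\sigma)=\min\{\sigma^2s_j,\ \sigma d_j\}.$$

In particular, $g_j(\sigma)=\min\{\sigma^2j,\sigma\sqrt j\}$ for $j\le\kappa$. Finally, set

$$\Psi_{P,\kappa}(\sigma)=P_1g_1(\sigma)+\log\Big(1+\sum_{j\ge2}P_j\big(e^{g_j(\sigma)}-1\big)\Big).\tag{3}$$

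Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 1 (The price of unit weights).** *For every positive $P$, every $w\in W_k$ with $\nu(w)\ge1$, and every $\sigma>0$,*

$$\Psi_{P,\kappa}(c\sigma)\le\Pi(P,w,\sigma)\le\Psi_{P,\kappa}(C\sigma).\tag{4}$$

*A randomized selector attains the upper bound in expectation. Given $w$ and the atoms, it uses $P$ only through its ranking and solves an expected $O(\log n)$ convex quadratic programs.*

**Why it holds.** While $f$ weights remain fractional, there is room to hold the log odds of the leading $cf$ hypotheses fixed. Rank $j$ therefore starts to move only when $O(j)$ weights remain, and it accumulates error $O(\sigma\sqrt j)$. The last step can be oriented against the runner-up. For the lower bound, consecutive ranks receive opposite residuals, so one member of each pair always gains. Every subset leaves large residuals in all dyadic blocks of ranks at once. Appendices B and C give the proofs.

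### 2.2 Guesswork and a tail threshold

Draw a hypothesis from $P$, and guess it in order of decreasing mass with at most $\kappa$ attempts. The expected number of wrong guesses is $\sum_jP_j\min\{j,\kappa\}$. This is a truncation of the guesswork studied by Massey (1994) and Arıkan (1996).

**Corollary 2 (Two regimes).** *Let $\nu(w)\ge1$.*

*(a) If $\sigma^2\min\{\kappa,m\}\le1$, then, within absolute constant factors,*

$$\Pi(P,w,\sigma)\asymp\sigma^2\sum_jP_j\min\{j,\kappa\}.$$

*(b) Fix $\alpha,\sigma>0$, take $P_j\propto e^{-j^\alpha}$, and let $m\to\infty$ with $\kappa\ge m$. The price is bounded if $\alpha>1/2$ and is $\Theta(\sqrt m)$ if $\alpha<1/2$. At $\alpha=1/2$, it is bounded for $\sigma\le c$ and is $\Theta(\sqrt m)$ for $\sigma\ge C$.*

Neither the smallest mass nor the entropy determines the price. Geometric posteriors have exponentially small $\beta$ and bounded price. The posteriors with $\alpha<1/2$ have bounded entropy and unbounded price.

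## 3 SELECTION GUARANTEES AND LIMITS

### 3.1 Rounding by rank

**Proposition 3 (Rank-wise rounding).** *Let $w\in W_k$, and let $a_1,a_2,\ldots\in[-1,1]^n$ be finitely many vectors. There is a random $x\in W_k\cap\{0,1\}^n$ whose errors $u_j=\langle a_j,w-x\rangle$ always satisfy*

$$u_1\ge0,\qquad |u_j|\le Cd_j\quad\text{for all }j.$$

*Moreover, $\mathbb E\cosh(\sigma u_j)\le e^{g_j(C\sigma)}$ for all $j$ and all $\sigma>0$. Sampling $x$ takes an expected $O(\log n)$ Euclidean projections onto explicit polytopes.*

The selector in Theorem 1 applies this proposition to the contrasts $a_{ji}=(\ell_{ij}-\ell_{i0})/\sigma$.

### 3.2 Guarantees without exact weights

Minimizing $D_{\rm KL}(P\|Q_w)$ over $W_k$ is a convex program. Its solution can be rounded whether or not the minimum is zero.

**Corollary 4 (An additive KL certificate).** *In any instance of strength $\sigma$, let $w$ attain the fractional minimum $D_{\rm frac}$. Let $q_0\ge q_1\ge\cdots$ be the sorted masses of $Q_w$. Rank-wise rounding gives a random $k$-subset $S$ with*

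$$D_{\rm frac}\le\min_{|T|=k}D_{\rm KL}(P\|Q_T)\le\mathbb E\,D_{\rm KL}(P\|Q_S)\le D_{\rm frac}+\log\Big(q_0+\sum_{j\ge1}q_je^{g_j(C\sigma)}\Big).$$

Theorem 1 also settles the variant in which every retained atom receives weight $n/k$. Here no exactness assumption is needed.

**Corollary 5 (Equal reweighting).** *Let $0<k<n$ and $\kappa=\min\{k,n-k\}$. Over all instances of strength $\sigma$ with full posterior $P$, the supremum of*

$$\min_{|S|=k}D_{\rm KL}\Big(P\,\Big\|\,\operatorname{softmax}\Big(b+\frac nk\sum_{i\in S}\ell_i\Big)\Big)$$

*lies between $\Psi_{P,\kappa}(c\sigma n/k)$ and $\Psi_{P,\kappa}(C\sigma n/k)$.*

### 3.3 Range minimization can miss the optimal rate

With exact scores and zero uncertainty, the refinement of Anonymous (2026) searches among subsets whose residual range is within a factor $1+\tau$ of the minimum. That entire family can be poor.

**Proposition 6 (Near-minimal range with large KL).** *Let $m\ge3$, $\sigma>0$, $\tau\ge0$, and let $P$ be positive. There is an instance of strength $\sigma$ with full posterior $P$, $k=n/2$, and exact uniform weights that has the following property. Every $k$-subset whose residual range is at most $1+\tau$ times the minimum satisfies*

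$$D_{\rm KL}(P\|Q_S)\ge2P_1\log\cosh\frac{c\sigma\sqrt m}{1+\tau}.$$

For $P_j\propto2^{-j}$ and fixed $\sigma,\tau$, this loss is $\Omega(\sqrt m)$. Theorem 1 gives $O(1)$ on the same instance. Larger exchanges cannot help, because the range constraint excludes every good subset.

## 4 FROM POSTERIOR FIDELITY TO WINNER PRESERVATION

Suppose $m\ge3$ and $P_0>P_1$. Define the margins and the critical strength by

$$\gamma_j=\log(P_0/P_j),\qquad \sigma_*=\min_{j\ge2}\gamma_j/d_j.$$

**Theorem 7 (A rank-wise margin threshold).** *Let $w\in W_k$ have $\nu(w)\ge1$. Consider instances of strength $\sigma$ with full posterior $P$ in which $w$ is exact. If $\sigma\le c\sigma_*$, then on every such instance, every output of the selector in Theorem 1 has unique winner $0$. If $\sigma\ge C\sigma_*$, then on some such instance, hypothesis $0$ loses under every $k$-subset.*

**Why the runner-up is absent.** The range–margin test requires $\operatorname{osc}(r)<\gamma_1$. A selector can always orient its error against one competitor, so it can protect an arbitrarily small $\gamma_1$. It cannot always do this for two competitors, because their errors may be opposite. For $\kappa\ge m$, the requirement is a margin of order $\sigma\sqrt j$ over each rank $j\ge2$.

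## 5 RELATED WORK

**Positioning.** The additive model, exact cardinality, and fixed-posterior viewpoint come from Anonymous (2026). The sharp distribution-free conversion from range to KL appears in Dong et al. (2020). Campbell (2024) bounds the KL error of weighted coresets through exponential moments and proves asymptotic lower bounds for smooth models. Karnin & Liberty (2019) relate coreset size to discrepancy. We know of no earlier matching bounds for each prescribed posterior, or of an earlier link between coreset loss and guesswork.

The rounding tools have a long history. Uniform error bounds follow from Spencer (1985) and Lovász et al. (1986). Beck & Spencer (1984) obtain error of roughly $\sqrt j\log j$ on the $j$th linear form. Removing that logarithm is an application of Spencer's partial coloring method, and we claim no priority for the pointwise bound alone. Lemma 8 is a version of the lemma of Lovett & Meka (2015). Its Gaussian projection, and the rescaling and sign choice that follow it, are from Rothvoss (2017). We analyze the projection with the face-dimension identity of Meyer & Woodroofe (2000).

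Bansal & Nagarajan (2016) give variance-sensitive discrepancy rounding under exact constraints. Reis & Rothvoss (2022) combine pointwise and subgaussian bounds for $\ell_p$ approximation, and their random-matrix lower bound is the closest precedent for Lemma 10. Guo et al. (2026) prove the Komlós bound, and Ercan (2026) adds Gaussian domination in convex order. Applied directly after rescaling rows, those theorems require tolerances $\lambda_j$ with $\sum_j\lambda_j^{-2}$ bounded. This excludes the profile $\sqrt j$ needed here.

**Limitations.** The results concern additive scores, worst-case atoms, and exact arithmetic. The constants are not optimized. They multiply $\sigma$ inside $\Psi$, so the two sides of (4) can differ greatly near the threshold in Corollary 2(b). We do not determine the price for reverse KL. That divergence is at most $\log(1/\beta)$ and must follow a different law for strong atoms.

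## 6 CONCLUSION

The cost of indivisible evidence is set by how posterior mass decays with rank. It is proportional to guesswork for weak atoms and follows an exponential rank moment for strong atoms. One rounding procedure attains this cost and the threshold for winner preservation. Selection by residual range can be worse by an unbounded factor.

## A NOTATION AND ELEMENTARY INEQUALITIES

For $1\le t\le N$, let

$$h(t,N,\sigma)=\min\big\{\sigma^2t,\ \sigma t,\ \sigma\sqrt{t\log(eN/t)}\big\},$$

so that $g_j(\sigma)=h(s_j,j,\sigma)$. Each of the three terms is nondecreasing in $t$ and $N$ and homogeneous of degree one in $(t,N)$. Hence, for $\lambda\ge1$,

$$s\le\lambda t,\quad j\le\lambda N\quad\Longrightarrow\quad h(s,j,\sigma)\le\lambda h(t,N,\sigma).\tag{5}$$

We absorb constants into $\sigma$ with the following inequalities, valid for $\lambda\ge1$ and $x\ge0$:

$$\lambda g_j(\sigma)\le g_j(\lambda\sigma),\qquad\lambda(e^x-1)\le e^{\lambda x}-1,\qquad\lambda\Psi_{P,\kappa}(\sigma)\le\Psi_{P,\kappa}(\lambda\sigma).\tag{6}$$

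The third follows from the first and from $\lambda\log\mathbb Ee^X\le\log\mathbb Ee^{\lambda X}$.

The loss $\mathcal J(P,\cdot)$ is convex and invariant under common shifts. Jensen's inequality and the arithmetic–geometric mean inequality give

$$\mathcal J(P,r)\le\log\mathbb E_Pe^r+\log\mathbb E_Pe^{-r}\le2\log\mathbb E_P\cosh r.\tag{7}$$

We also use a two-coordinate bound, implicit in Appendix B of Anonymous (2026):

$$\mathcal J(P,r)\ge2P_1\log\cosh\frac{r_1-r_0}{2}.\tag{8}$$

To verify it, put $x=r_1-r_0$ and $\phi(p)=px+\log(1-p+pe^{-x})$. Conditioning on $\{0,1\}$ in the KL chain rule gives $\mathcal J\ge(P_0+P_1)\phi(p)$, with $p=P_1/(P_0+P_1)\le1/2$. Since $\phi$ is concave and $\phi(0)=0$, we have $\phi(p)\ge2p\,\phi(1/2)=2p\log\cosh(x/2)$.

## B PROOF OF RANK-WISE ROUNDING

### B.1 One partial rounding

Write $\log_+x=\max\{0,\log x\}$.

**Lemma 8.** *Let $p\ge64$ and $\rho>0$. Let $E\subseteq\mathbb R^p$ be a subspace of codimension at most two, and let $v_1,v_2,\ldots$ be finitely many vectors with $\|v_j\|_2\le\rho$. There is a random $\xi\in E\cap[-1,1]^p$ that always has at least $p/2$ coordinates equal to $\pm1$ and always satisfies*

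$$|\langle v_j,\xi\rangle|\le32\rho\sqrt{\log_+(32j/p)}\quad\text{for all }j.\tag{9}$$

*Also, $\Pr(|\langle v_j,\xi\rangle|\ge t)\le4e^{-t^2/(512\rho^2)}$ for all $j$ and $t\ge0$.*

*Proof.* Let $K$ be the symmetric polytope cut from $E\cap[-1,1]^p$ by (9). Let $\pi$ be Euclidean projection onto $K$, and draw $G\sim N(0,256I)$. The map $\pi$ is odd and 1-Lipschitz. Gaussian concentration therefore gives

$$\Pr(|\langle v_j,\pi(G)\rangle|\ge t)\le2e^{-t^2/(512\rho^2)}.$$

The subspace $E$ and the rows $j\le p/32$ impose at most $2+p/32\le p/16$ equations. Let $T$ count the rows $j>p/32$ for which (9) is tight at $\pi(G)$. Then

$$\mathbb ET\le\sum_{j>p/32}2\Big(\frac p{32j}\Big)^2\le\frac{2p^2}{1024\lfloor p/32\rfloor}\le\frac p8.$$

Let $F(G)$ be the face of $K$ whose relative interior contains $\pi(G)$. For a fixed face $F$, the points projecting into its relative interior form a convex set, whose boundary has measure zero. On that set, $\pi$ is orthogonal projection onto the affine hull of $F$. Thus $\operatorname{div}\pi(G)=\dim F(G)$ almost surely. Gaussian integration by parts yields

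$$\mathbb E\dim F(G)=\frac{\mathbb E\langle G,\pi(G)\rangle}{256}\le\frac{\mathbb E\|G\|_1}{256}\le\frac p{16}.$$

Let $U$ count the coordinates with $|\pi(G)_i|<1$. Counting tight constraints gives $\dim F(G)\ge U-p/16-T$. Hence $\mathbb EU\le p/4$, and $\Pr(U<p/2)\ge1/2$. Take $\xi$ to be $\pi(G)$ conditioned on this event. Conditioning at most doubles each tail probability, and it requires at most two trials in expectation. □

### B.2 Iteration

*Proof of Proposition 3.* Let $x^0$ be a nearest 0–1 vector to $w$. The function $D(y)=\|y-x^0\|_1$ is affine on $[0,1]^n$. Starting at $y=w$, we maintain $y\in W_k$ and $D(y)=\nu(w)$. The distances $\delta_i=\min\{y_i,1-y_i\}$ then always sum to at most $\kappa$.

Suppose $f\ge128$ coordinates are fractional. Let $I$ consist of the $p=\lceil f/2\rceil$ fractional coordinates with smallest $\delta_i$. Each has $\delta_i\le\min\{1/2,2\kappa/f\}$. Apply Lemma 8 with

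$$v_j=(\delta_ia_{ji})_{i\in I},\qquad\rho=2\min\{\sqrt f,\kappa/\sqrt f\}.$$

Choose $E$ so that the increment $(\delta_i\xi_i)_{i\in I}$ changes neither $\sum_iy_i$ nor $D(y)$. Adding or subtracting this increment keeps $y$ in the cube. A coordinate with $|\xi_i|=1$ becomes integral under at least one of the two choices. Make the choice that fixes at least $p/4\ge f/8$ coordinates, and repeat. There are $O(\log n)$ phases.

When fewer than 128 fractional coordinates remain, their sum is an integer $k'$. Set the $k'$ of them with smallest $a_{1i}$ to one, and set the rest to zero. This does not increase $\langle a_1,y\rangle$. Earlier phases left that value unchanged by (9), so $u_1\ge0$. The final step changes every row by at most 128.

Fix $j$ and put $s=s_j$. For each power $M$ of $8/7$, at most one phase begins with $f\in[M,8M/7)$. Let $Y_M$ be the change of row $j$ in that phase, or zero if there is no such phase. By (9), $Y_M=0$ unless $M<64j$.

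For $M<64j$, put $\theta_M=\min\{M/s,s/M\}^{1/2}$. Then

$$\rho\le3\min\{\sqrt M,\kappa/\sqrt M\}\le192\sqrt s\,\theta_M.$$

The second inequality is immediate if $M\le s$ or $s=\kappa$. In the remaining case, $s=j<M<64s$, and it follows from $\sqrt M=(M/s)\sqrt s\,\theta_M$. We also have

$$\log_+(32j/p)\le\log(64j/s)+2\log(1/\theta_M)\le C\theta_M^{-1}\log(ej/s).$$

Lemma 8, applied conditionally on the earlier phases, now gives

$$|Y_M|\le C\sqrt{s\log(ej/s)}\,\theta_M^{1/2},\qquad\|Y_M\|_{L^q}\le C\sqrt{qs}\,\theta_M\quad(q\ge1).$$

The numbers $\theta_M$ decay geometrically on both sides of $s$. Summing over $M$ and including the final step, we obtain

$$|u_j|\le C\sqrt{s\log(ej/s)},\qquad\|u_j\|_{L^q}\le C\sqrt{qs}.$$

For $j\le\kappa$, the first bound is $Cd_j$. For $j>\kappa$, combine it with $|u_j|\le\|w-x\|_1\le2\kappa+128$, which follows from the invariant $D$. Thus $|u_j|\le Cd_j$ in both cases, and $\cosh(\sigma u_j)\le e^{C\sigma d_j}$. Finally, $(2q)!\ge q!\,q^q$ gives

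$$\mathbb E\cosh(\sigma u_j)\le1+\sum_{q\ge1}\frac{(2C^2\sigma^2qs)^q}{(2q)!}\le e^{2C^2\sigma^2s}.$$

The smaller of these two bounds is at most $e^{g_j(C\sigma)}$, after enlarging $C$. □

## C PROOF OF THE PRICE THEOREM

### C.1 Upper bound

Apply Proposition 3 to $a_{ji}=(\ell_{ij}-\ell_{i0})/\sigma$. Since $w$ is exact, a common shift puts the residual in the form $r_0=0$, $r_j=\sigma u_j$.

Write $r=r'+r''$, where $r'$ keeps only coordinate 1. Because $r_1\ge0$,

$$\mathcal J(P,2r')\le P_1(2r_1-1+e^{-2r_1})\le2P_1\min\{r_1^2,r_1\}.$$

Convexity gives $\mathcal J(P,r)\le\frac12\mathcal J(P,2r')+\frac12\mathcal J(P,2r'')$. Applying (7) to the second term,

$$\mathcal J(P,r)\le P_1\min\{r_1^2,r_1\}+\log\Big(1+\sum_{j\ge2}P_j\big(\cosh(2\sigma u_j)-1\big)\Big).$$

Here $r_1\le C\sigma$. Concavity of the logarithm and Proposition 3 give $\mathbb E\mathcal J(P,r)\le\Psi_{P,\kappa}(C\sigma)$. □

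### C.2 Coefficients that no subset can cancel

**Lemma 9.** *Let $\nu(w)\ge1$, and let $v_1,\dots,v_\kappa\in\mathbb R^m$ have range at most $\sigma/2$. There is an instance of strength $\sigma$ with full posterior $P$ and exact weights $w$ in which every $k$-subset has residual $\sum_ay_av_a$, with $|y_a|\ge1/4$ for all $a$.*

*Proof.* The numbers $\delta_i=\min\{w_i,1-w_i\}$ are at most $1/2$. Group them greedily into disjoint sets with sums in $[1/4,3/4)$, leaving a total below $1/4$. The number of groups exceeds $(4\nu-1)/3\ge\nu$, so we may keep $\kappa$ of them.

For $i$ in group $a$, put $\tilde\ell_i=v_a$ if $w_i\le1/2$, and $\tilde\ell_i=-v_a$ otherwise. Put $\tilde\ell_i=0$ outside the groups. Define

$$\bar\ell=\frac1{n-k}\sum_i(1-w_i)\tilde\ell_i,\qquad\ell_i=\tilde\ell_i-\bar\ell,\qquad b=\log P-\sum_i\ell_i.$$

The vector $\bar\ell$ is a convex combination of the $\tilde\ell_i$, so the instance has strength $\sigma$. Also $\sum_i(1-w_i)\ell_i=0$, so $w$ is exact.

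A $k$-subset with indicator $x$ has residual $\sum_i(w_i-x_i)\ell_i=\sum_i(w_i-x_i)\tilde\ell_i$. The coefficient of $v_a$ differs by an integer from the sum of $\delta_i$ over group $a$. Its absolute value is therefore at least $1/4$. □

### C.3 One block of hypotheses

We use the relative Vapnik–Chervonenkis inequality (Anthony & Shawe-Taylor, 1993), together with Sauer's bound. Let $\mu_N$ be the empirical measure of $N\ge t+1$ independent samples from a distribution $\mu$ on $\mathbb R^t$. Then, with $H$ ranging over closed halfspaces,

$$\Pr\Big(\exists H:\ \mu(H)-\mu_N(H)>\eta\sqrt{\mu(H)}\Big)\le4\Big(\frac{2eN}{t+1}\Big)^{t+1}e^{-N\eta^2/4}.\tag{10}$$

**Lemma 10.** *For integers $1\le t\le N$, there are $B_1,\dots,B_N\in[-1,1]^t$ such that, for every $y$ with $\min_a|y_a|\ge1/4$ and every $\sigma>0$,*

$$\log\Big(\frac1N\sum_i\cosh(\sigma\langle B_i,y\rangle)\Big)\ge c\,h(t,N,\sigma).$$

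*Proof.* First assume $N\ge K_0t$ for a large absolute constant $K_0$. Let $\mu$ be uniform on $\{\pm1\}^t$, and take $\eta^2=\frac14\sqrt{t/N}$. The right side of (10) is at most

$$4\exp\Big(t\big[2\log(2eN/t)-\tfrac1{16}\sqrt{N/t}\big]\Big)<1.$$

We can therefore fix $B_1,\dots,B_N$ so that $\mu_N(H)\ge\mu(H)/2$ whenever $\mu(H)\ge\sqrt{t/N}$.

Put $L_0=\min\{t,\lfloor\frac15\log(N/t)\rfloor\}\ge1$. For an integer $1\le L\le L_0$, partition the coordinates into $L$ sets of size at least $t/(2L)$. On each set, the sum $X=\sum_a\varepsilon_ay_a$ with independent random signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality and symmetry give

$$\Pr\Big(X\ge\tfrac18\sqrt{t/(2L)}\Big)\ge\tfrac3{32}>\tfrac1{11}.$$

By independence, the halfspace $\{\varepsilon:\langle\varepsilon,y\rangle\ge\sqrt{tL}/12\}$ has measure at least $11^{-L}\ge\sqrt{t/N}$. It thus contains a fraction at least $11^{-L}/2\ge e^{-4L}$ of the $B_i$.

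Let $A$ denote the average in the statement, and put $\lambda=\sigma\sqrt t/12$. If $\lambda\le10$, take $L=1$ to get

$$\log A\ge\log(1+e^{-4}\lambda^2/2)\ge c\lambda^2.$$

If $\lambda>10$, take $L=\min\{L_0,\lfloor\lambda^2/100\rfloor\}$. Then $\lambda\sqrt L\ge10L$, so

$$\log A\ge\lambda\sqrt L-4L-\log2\ge\tfrac12\lambda\sqrt L\ge c\min\{\lambda^2,\lambda\sqrt{L_0}\}.$$

Since $L_0\ge c\min\{t,\log(eN/t)\}$, the claim follows in both cases.

If $K_0\le N<K_0t$, use this construction on $t'=\lfloor N/K_0\rfloor$ coordinates and pad with zeros. Since $t\le2K_0t'$, inequality (5) applies. If $N<K_0$, take every $B_i=(1,0,\dots,0)$. Then $\log A\ge\log\cosh(\sigma/4)\ge c\,h(1,1,\sigma)$, and (5) applies again. □

### C.4 Lower bound

For each $N=1,2,4,\dots$ with $4N-2\le m-1$, form a block from the rank pairs $(2i-1,2i)$ with $N\le i<2N$. Assign to these pairs the $N$ vectors from Lemma 10 with $t=\min\{N,\kappa\}$, padded with zeros to length $\kappa$. Write $B_i$ for the vector assigned to pair $i$. For $a\le\kappa$, set

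$$v_a(2i-1)=-v_a(2i)=\frac\sigma4B_{ia},\qquad v_a(0)=-\frac{\sigma}{4P_0}\sum_i(P_{2i-1}-P_{2i})B_{ia},\tag{11}$$

with all other coordinates zero. Monotonicity of $P$ gives $\sum_i(P_{2i-1}-P_{2i})\le P_1\le P_0$. Hence $\operatorname{osc}(v_a)\le\sigma/2$. By construction, $\mathbb E_Pv_a=0$.

Apply Lemma 9, and let $r$ be the residual of any $k$-subset. Since $\mathbb E_Pr=0$,

$$e^{\mathcal J(P,r)}-1=\sum_jP_j\psi(r_j),\qquad\psi(x)=e^{-x}-1+x\ge0.$$

We have $\psi(x)+\psi(-x)=2(\cosh x-1)$, and every mass in block $N$ is at least $P_{4N-2}$. By Lemma 10, that block contributes at least

$$2NP_{4N-2}\big(e^{c\,h(t,N,\sigma/4)}-1\big).$$

Let $R_N$ be the set of existing ranks in $[4N-2,8N-3]$. These sets partition the ranks $j\ge2$, and $|R_N|\le4N$. Every $j\in R_N$ has $P_j\le P_{4N-2}$, $j\le8N$, and $s_j\le8t$. By (5) and (6), the contribution of block $N$ is at least

$$\frac12\sum_{j\in R_N}P_j\big(e^{c\,g_j(\sigma/4)/8}-1\big)\ge\sum_{j\in R_N}P_j\big(e^{g_j(c'\sigma)}-1\big)$$

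for an absolute $c'>0$. Summing over blocks shows that $\Pi$ is at least the logarithmic term of $\Psi_{P,\kappa}(c'\sigma)$.

For the remaining term, apply Lemma 9 to a second family. Let $v_1$ equal $\sigma/2$ at rank 1 and zero elsewhere, and let the other vectors vanish. By (8),

$$\Pi\ge2P_1\log\cosh(\sigma/16)\ge P_1g_1(c'\sigma),$$

after decreasing $c'$ if necessary. Averaging the two bounds gives $\Pi\ge\frac12\Psi_{P,\kappa}(c'\sigma)\ge\Psi_{P,\kappa}(c'\sigma/2)$. This completes Theorem 1. □

## D PROOFS OF THE CONSEQUENCES

*Proof of Corollary 2.* In (a), $\sigma^2s_j\le1$ and $d_j\ge\sqrt{s_j}$. For each fixed $\lambda>0$, the quantity $g_j(\lambda\sigma)$ is therefore bounded and comparable to $\sigma^2s_j$. On bounded nonnegative intervals, $e^x-1$ and $\log(1+x)$ are comparable to $x$. Substituting into (3) proves (a).

In (b), $g_j(\lambda\sigma)\le\lambda\sigma\sqrt j$, with equality for $j\ge(\lambda\sigma)^{-2}$. The normalizer of $P$ is bounded above and below. Thus $\Psi_{P,\kappa}(\lambda\sigma)$ is bounded whenever $\sum_je^{\lambda\sigma\sqrt j-j^\alpha}$ converges. It is always $O(\sqrt m)$, and it is at least $\lambda\sigma\sqrt{m-1}-(m-1)^\alpha-O(1)$. Theorem 1 now gives each case. □

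*Proof of Corollary 4.* Only the last inequality needs proof. Put $Q=Q_w$ and $r=z_w-z_S$. Then

$$D_{\rm KL}(P\|Q_S)-D_{\rm frac}=\langle P-Q,r\rangle+\mathcal J(Q,r).$$

In Proposition 3, take $a_{1i}=\langle Q-P,\ell_i\rangle/\sigma\in[-1,1]$. The first term on the right is then $-\sigma u_1\le0$. Let $a_{j+1}$ be the contrast between ranks $j$ and $0$ of $Q$, divided by $\sigma$. Shift $r$ to vanish at rank $0$ of $Q$. Inequality (7) and Jensen's inequality give

$$\mathbb E\mathcal J(Q,r)\le2\log\Big(q_0+\sum_{j\ge1}q_je^{g_{j+1}(C\sigma)}\Big).$$

By (5), $g_{j+1}\le2g_j$. Both factors of two are absorbed into $C$ as in (6). □

*Proof of Corollary 5.* A reweighted subset with indicator $x$ has residual $\sum_i(k/n-x_i)\ell_i'$, where

$$\ell_i'=\frac nk\Big(\ell_i-\frac1n\sum_{i'}\ell_{i'}\Big).$$

These atoms sum to zero and have strength $2\sigma n/k$. With base $\log P$, uniform weights are exact for them. Theorem 1 gives the upper bound.

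Conversely, take an instance of strength $\sigma n/k$ with exact uniform weights. Multiply its atoms by $k/n$, and adjust the base to keep $P$. The reweighted residuals of the new instance equal the unit-weight residuals of the old one, up to common shifts. Theorem 1 gives the lower bound. □

*Proof of Proposition 6.* Let $t\ge m/2$ be the largest power of two not exceeding $m-1$. Take a $t\times t$ Hadamard matrix $H$ whose first row is all ones. Multiply that row by $\epsilon=1/(2(1+\tau)\sqrt t)$, and multiply the whole matrix by $\sigma/4$. Use the columns as $t$ atoms supported on ranks $1,\dots,t$. Add $t$ zero atoms, subtract the mean from all $2t$ atoms, and put $b=\log P$. The instance has strength $\sigma$, and uniform weights are exact for $k=t$.

Measure residuals in units of $\sigma/4$. They have the form

$$r_0=0,\qquad r_1=\epsilon\sum_iy_i,\qquad r_j=(Hy)_j\quad(2\le j\le t),$$

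with the remaining coordinates zero. Every $y\in\{\pm1/2\}^t$ occurs. A constant $y$ has range $\sqrt t/(4(1+\tau))$, so every admissible subset has range at most $\sqrt t/4$.

If $|\sum_iy_i|\le t/4$, orthogonality gives $\sum_{j\ge2}(Hy)_j^2\ge3t^2/16$, and the range exceeds $\sqrt t/4$. Admissible subsets therefore have $|\sum_iy_i|>t/4$. In the original units, $|r_1-r_0|>\sigma\sqrt t/(32(1+\tau))$. Apply (8). □

*Proof of Theorem 7.* The subset margin of hypothesis $0$ over hypothesis $j$ is $\gamma_j+r_j-r_0$. For the selector, this equals $\gamma_j+\sigma u_j$. It is at least $\gamma_1>0$ for $j=1$. For $j\ge2$, it is at least $\gamma_j-C\sigma d_j$, which is positive when $\sigma\le c\sigma_*$.

For the converse, apply Lemma 9 to the vectors (11), with $v_a(0)$ replaced by zero. Let $j$ attain $\sigma_*$, and let $j\in R_N$. In Lemma 10, divide by the scale parameter and send it to infinity. Together with (5), this shows that every subset has $|\langle B_i,y\rangle|\ge cd_j$ for some pair $i$ in block $N$.

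One member $j'$ of this pair has $r_{j'}\le-c\sigma d_j/4$. Since $j'\le4N-2\le j$, we have $\gamma_{j'}\le\gamma_j=\sigma_*d_j$. The subset margin over $j'$ is thus at most $(\sigma_*-c\sigma/4)d_j$, which is negative when $\sigma\ge C\sigma_*$. □
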